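# A Simple Proof of the Consistency Criterion for Linear Estimation of a Regression Function Under Ornstein-Uhlenbeck Correlation

Claude

*Autonomous unpublished manuscript*

### Abstract

Suppose that a fixed number $m$ of uncorrelated subjects are each observed at $n$ equally spaced points of $[0,1]$, with mean function $g$ and within-subject correlation $\rho^{|x-y|}$, $0\le\rho<1$. For a twice continuously differentiable $g$ that is not identically zero, Holiday, Wehrly and Hart (1987) showed that the smallest mean averaged squared error among linear estimators tends to zero if and only if $\rho=0$. A short, self-contained proof is given here. The interval is cut at the points of a Poisson process, which turns a variance into an expected sum of squares, and every square but the first is discarded. The proof does not find the optimal weights, invert or factor a matrix, or use a Taylor expansion. The only smoothness it needs is that $g$ be absolutely continuous with a square-integrable derivative. The known limiting forms of the optimal estimator are derived separately, and the criterion is extended to even correlation functions that are convex on $[0,\infty)$ and vanish at infinity.

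Key Words: Nonparametric regression; repeated measurements; correlated errors; mean averaged squared error; random partitions.

## 1. INTRODUCTION

### 1.1 The Model

The setting is the repeated-measurements model of Holiday, Wehrly and Hart (1987), referred to below as HWH:

$$Y_s(x_i)=g(x_i)+\epsilon_s(x_i),\qquad s=1,\dots,m,\quad i=1,\dots,n; \tag{1.1.1}$$

$$E[\epsilon_s(x_i)]=0,\qquad \operatorname{cov}[\epsilon_s(x_i),\epsilon_u(x_j)]=\delta_{su}\,\sigma^2\gamma(x_i-x_j). \tag{1.1.2}$$

Here $x_i=(i-1)/n$ and $0<\sigma^2<\infty$, and $m$ stays fixed as $n\to\infty$. Nothing is assumed about the errors beyond these moments. Except in Section 3.2, the correlation function has the Ornstein-Uhlenbeck form

$$\gamma(u)=\rho^{|u|},\qquad 0\le\rho<1. \tag{1.1.3}$$

With the convention $0^0=1$, the value $\rho=0$ gives uncorrelated errors. For $\rho>0$ we write $\rho=e^{-\alpha}$.

Let $\Gamma$ be the matrix with entries $\gamma(x_i-x_j)$, let $\mathbf g=[g(x_1),\dots,g(x_n)]^T$, and put $v=\sigma^2/m$. The vector $\bar y$ of averages over subjects has mean $\mathbf g$ and covariance matrix $v\Gamma$.

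### 1.2 The Estimators

A linear estimator of $g(x)$ is a combination $w^T\bar y$ with nonrandom weights $w\in\mathbb R^n$. Its mean squared error is

$$\mathrm{MSE}(w,x)=[g(x)-w^T\mathbf g]^2+v\,w^T\Gamma w. \tag{1.2.1}$$

With a separate weight vector at each design point, the smallest mean averaged squared error is

$$M_n=\inf_{w^{(1)},\dots,w^{(n)}}\ \frac1n\sum_{j=1}^n\mathrm{MSE}(w^{(j)},x_j). \tag{1.2.2}$$

This is the quantity $M(W_n^*)$ of HWH. The weights are unrestricted. In particular, they may depend on $g$, $\sigma^2$ and $\rho$.

HWH also allow the subjects to receive unequal coefficients $d_1,\dots,d_m$ with sum one. This replaces $v$ in (1.2.1) by $\sigma^2\sum_s d_s^2\ge v$, and so does not change $M_n$.

### 1.3 The Problem

The central result of HWH, their Theorem (2.4.1), says that for a smooth $g$ that is not identically zero, $M_n\to0$ exactly when $\rho=0$. Our object is to prove it as directly as possible.

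The difficult half concerns $\rho>0$. Since the weights may depend on $g$, one cannot argue that two regression functions are hard to tell apart. We show instead that any choice of weights that makes the variance of the estimator small also makes its mean small. Such an estimator is badly biased wherever $g(x)$ is far from zero.

Chapter 2 contains the whole proof. Chapter 3 gives further results, on which that proof does not depend.

### 1.4 The Smoothness Condition

**Definition (1.4.1)** The class $H^1$ consists of the absolutely continuous functions $g$ on $[0,1]$ for which $\int_0^1 g'(t)^2\,dt<\infty$.

HWH assume two continuous derivatives, and on the closed interval this plainly gives $g\in H^1$.

The same holds if their assumption is read on $(0,1)$ only, with finite one-sided derivatives at the endpoints and with $gg''$ integrable, as their limit formula requires. In that case the mean value theorem supplies $a_k\to0$ and $b_k\to1$ along which $g'$ is bounded. Then $\int_{a_k}^{b_k}(g')^2=[gg']_{a_k}^{b_k}-\int_{a_k}^{b_k}gg''$ is bounded, so $g\in H^1$. A theorem for $H^1$ therefore covers either reading.

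### 1.5 A Review of Related Literature

The earlier approaches known to us rest on an exact formula for $\mathbf g^T\Gamma^{-1}\mathbf g$ or its continuous analog. HWH find the optimal weights by matrix differentiation and simplify them with an inversion identity. They then insert the tridiagonal inverse of $\Gamma$ and use Taylor expansions to find the limits of an interior sum and two boundary terms. Natoli, White, Nunnally, Gutman and Hill (2024) use the same inverse for straight-line regression. Holiday (1995) is a later article on near optimal weights, whose text we have not consulted.

A second approach works with continuous records. It goes back to Grenander (1950) and to the reproducing kernel theory in Parzen (1967); see also Sacks and Ylvisaker (1966). Lemma (2.1.1) below follows, with a sharp constant, from the known reproducing kernel norm of the Ornstein-Uhlenbeck covariance, but the work then lies in identifying that norm. Dette, Konstantinou and Schorning (2018, Theorem 3.1 and Corollary 3.1) give the optimal continuous-record weights and their error for Gaussian Markov errors.

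The shortest earlier route we know uses the transformation of Prais and Winsten (1954), which is recalled in Section 3.1. There one checks that the transformation decorrelates the errors, and then bounds a sum of about $n$ quotients whose numerators and denominators both tend to zero. The proof in Chapter 2 replaces both steps by dropping nonnegative terms. It uses no autoregressive recursion, and the spacing of the design plays no part in its key inequality.

The ingredients of that proof are old. It is classical that $e^{-\alpha|x-y|}$ is the probability that $x$ and $y$ lie in the same cell of a Poisson partition. This is the one-dimensional case of Proposition 1 of Balog, Lakshminarayanan, Ghahramani, Roy and Teh (2016), and it is related to the random binning of Rahimi and Recht (2007). The closest work in spirit is Hájek (1956), who decomposed convex correlation functions in order to study linear estimation of a constant mean. What is offered here is the observation that one cell of the partition suffices for the theorem of HWH. We have not seen this argument elsewhere.

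## 2. CONSISTENCY OF OPTIMAL LINEAR ESTIMATION

### 2.1 An Inequality Between Mean and Variance

**Lemma (2.1.1)** Suppose $g\in H^1$ and (1.1.3) holds with $0<\rho<1$. For any points $x_1,\dots,x_n$ in $[0,1]$ and any $w\in\mathbb R^n$,

$$(w^T\mathbf g)^2\le C\,w^T\Gamma w,\qquad\text{where }\ C=\frac1\rho\Big[g(1)^2+\frac1\alpha\int_0^1g'(t)^2\,dt\Big]. \tag{2.1.1}$$

**Proof:** Cut $[0,\infty)$ into cells at the points of a Poisson process of rate $\alpha$. Two points $x_i$ and $x_j$ share a cell when no cut falls between them, which has probability $e^{-\alpha|x_i-x_j|}$. Hence

$$w^T\Gamma w=E\sum_{\text{cells }B}\Big(\sum_{i:\,x_i\in B}w_i\Big)^2. \tag{2.1.2}$$

Put $S(t)=\sum_{i:\,x_i\le t}w_i$, so that $S(t)=S(1)$ for $t\ge1$. Keep only the first cell in (2.1.2). Its right endpoint has density $\alpha e^{-\alpha t}$, so

$$w^T\Gamma w\ \ge\ \int_0^\infty S(t)^2\,\alpha e^{-\alpha t}\,dt\ \ge\ \rho\Big[S(1)^2+\alpha\int_0^1S(t)^2\,dt\Big]. \tag{2.1.3}$$

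On the other hand, multiplying $g(x_i)=g(1)-\int_{x_i}^1g'(t)\,dt$ by $w_i$ and summing gives

$$w^T\mathbf g=g(1)S(1)-\int_0^1g'(t)S(t)\,dt. \tag{2.1.4}$$

By the Cauchy-Schwarz inequality and (2.1.3),

$$(w^T\mathbf g)^2\le\Big[g(1)^2+\frac1\alpha\int_0^1(g')^2\Big]\Big[S(1)^2+\alpha\int_0^1S^2\Big]\le C\,w^T\Gamma w.\qquad\blacksquare$$

The Poisson process serves only to rewrite the numbers $\rho^{|x_i-x_j|}$. It places no restriction on the errors in the model.

### 2.2 The Criterion for the Ornstein-Uhlenbeck Structure

**Theorem (2.2.1)** (Holiday, Wehrly and Hart, 1987, for twice continuously differentiable $g$.) Assume the model (1.1.1)–(1.1.3) with $m$ fixed, and suppose $g\in H^1$ is not identically zero. Then $M_n\to0$ as $n\to\infty$ if and only if $\rho=0$.

**Proof:** Let $\rho>0$. For any $w$ and $x$, Lemma (2.1.1) and the Cauchy-Schwarz inequality give

$$|g(x)|\ \le\ |g(x)-w^T\mathbf g|+\sqrt{C/v}\,\sqrt{v\,w^T\Gamma w}\ \le\ \sqrt{(1+C/v)\,\mathrm{MSE}(w,x)}.$$

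Squaring and averaging over the design points yields

$$M_n\ \ge\ \frac{v}{v+C}\cdot\frac1n\sum_{j=1}^ng(x_j)^2. \tag{2.2.1}$$

The last average tends to $\int_0^1g^2>0$, so $M_n$ does not tend to zero.

Let $\rho=0$, so that $\Gamma=I$. If $\mathbf g=0$, zero weights give $M_n=0$. Otherwise the weights $w^{(j)}=g(x_j)\,\mathbf g/(\mathbf g^T\mathbf g)$ give an unbiased estimator of $g(x_j)$ with variance $v\,g(x_j)^2/(\mathbf g^T\mathbf g)$. These variances sum to $v$, so $M_n\le v/n\to0$. ∎

Observe that (2.2.1) holds for every $n$ and every placement of the design points in $[0,1]$. Equal spacing was used only to find the limit of the average on its right side.

## 3. FURTHER RESULTS

### 3.1 Limiting Forms at the Optimum

The constant $C$ is not sharp in general. HWH also obtain the optimal weights and the exact limiting errors, in their Theorems (2.2.1) and (2.6.1). The criterion does not need these, but for completeness we derive them for all $g\in H^1$. The tools are standard: completion of a square and the Prais-Winsten transformation.

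**Theorem (3.1.1)** Assume the model (1.1.1)–(1.1.3) with $m$ fixed, $0<\rho<1$ and $g\in H^1$. Then $\Gamma$ is positive definite, and with $q_n=\mathbf g^T\Gamma^{-1}\mathbf g$ the following hold.

(i) The unique minimizer of $\mathrm{MSE}(w,x)$ is $w^*=g(x)\Gamma^{-1}\mathbf g/(v+q_n)$. The corresponding estimator has mean, variance and mean squared error

$$\frac{g(x)\,q_n}{v+q_n},\qquad\frac{g(x)^2\,v\,q_n}{(v+q_n)^2},\qquad\frac{g(x)^2\,v}{v+q_n}. \tag{3.1.1}$$

(ii) As $n\to\infty$,

$$q_n\to J=g(0)^2+\frac1{2\alpha}\int_0^1(g'+\alpha g)^2. \tag{3.1.2}$$

Consequently $M_n\to v(v+J)^{-1}\int_0^1g^2$. At design points converging to $x$, the three quantities in (i) converge to the expressions (3.1.1) with $J$ in place of $q_n$.

**Proof:** Put $r=e^{-\alpha/n}$ and define a matrix $L$ by

$$(Lz)_1=z_1,\qquad (Lz)_i=\frac{z_i-rz_{i-1}}{\sqrt{1-r^2}},\quad i\ge2.$$

If $z$ has covariance matrix $\Gamma$, then $z_i-rz_{i-1}$ has variance $1-r^2$. Its covariance with $z_k$, for $k<i$, is $r^{i-k}-r\cdot r^{i-1-k}=0$. Thus $L\Gamma L^T=I$, so $\Gamma$ is positive definite and $q_n=|L\mathbf g|^2$.

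For (i), substitution shows that $v\Gamma w^*=[g(x)-\mathbf g^Tw^*]\,\mathbf g$. The terms linear in $u$ therefore cancel when $w^*+u$ is put into (1.2.1), leaving

$$\mathrm{MSE}(w^*+u,x)=\mathrm{MSE}(w^*,x)+(u^T\mathbf g)^2+v\,u^T\Gamma u.$$

Hence $w^*$ is the unique minimizer, and (3.1.1) follows by substitution.

For (ii), given $f\in L^2[0,1]$, let $A_nf$ be the step function equal to

$$n\int_{x_{i-1}}^{x_i}e^{-\alpha(x_i-t)}f(t)\,dt\quad\text{on }(x_{i-1},x_i],\qquad i=2,\dots,n,$$

and to zero elsewhere. The Cauchy-Schwarz inequality gives $\|A_nf\|_2\le\|f\|_2$. For continuous $f$, uniform continuity gives $A_nf\to f$ in $L^2$. By density this holds for every $f\in L^2$.

Take $f=g'+\alpha g$. The value of $A_nf$ on $(x_{i-1},x_i]$ is then $n[g(x_i)-rg(x_{i-1})]$, so

$$q_n=|L\mathbf g|^2=g(0)^2+\frac{\|A_nf\|_2^2}{n(1-r^2)}.$$

Since $n(1-r^2)\to2\alpha$, we obtain (3.1.2). The remaining limits follow from (3.1.1) and the continuity of $g$. ∎

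When $g$ is twice continuously differentiable on $[0,1]$, integration by parts puts $J$ in the form found by HWH:

$$J=\frac1{2\alpha}\Big\{\int_0^1g\,(\alpha^2g-g'')+g(0)[\alpha g(0)-g'(0)]+g(1)[\alpha g(1)+g'(1)]\Big\}. \tag{3.1.3}$$

### 3.2 Convex Correlation Functions

Because Chapter 2 never uses $\Gamma^{-1}$, its method also applies where there is no tridiagonal inverse. We use the classical representation of a convex correlation function as a mixture of triangular ones, associated with Pólya (1949); see also Hájek (1956) and Sacks and Ylvisaker (1966).

**Theorem (3.2.1)** Assume the model (1.1.1)–(1.1.2) with $m$ fixed. Suppose $\gamma$ is even and convex on $[0,\infty)$, with $\gamma(0)=1$ and $\gamma(u)\to0$ as $u\to\infty$. Let $g\in H^1$ be not identically zero. Then $M_n\to0$ if and only if $\gamma(u)=0$ for every $u\ne0$.

**Proof:** The uncorrelated case was treated in Theorem (2.2.1), so suppose $\gamma(u)\ne0$ for some $u>0$. Let $\mu$ be the nonnegative measure on $(0,\infty)$ that is the second derivative of $\gamma$. Both $\gamma$ and its right derivative vanish at infinity, so integrating twice gives

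$$\gamma(u)=\int(h-u)_+\,\mu(dh),\qquad u>0. \tag{3.2.1}$$

In particular $\mu\ne0$. At $u=0$ the integral equals $\gamma(0+)\le1$.

Now $(h-|x_i-x_j|)_+$ is the length of the set of $t$ for which $(t-h,t]$ contains both $x_i$ and $x_j$. Define $S$ as in Lemma (2.1.1), on the whole line. Then

$$w^T\Gamma w\ \ge\ \int\mu(dh)\int_{-\infty}^\infty[S(t)-S(t-h)]^2\,dt, \tag{3.2.2}$$

where the nonnegative term $[1-\gamma(0+)]\sum_iw_i^2$ has been dropped.

Let $K_h=\lfloor2/h\rfloor+1$. Since $S$ vanishes on $(-\infty,0)$,

$$S(t)=\sum_{k=0}^{K_h-1}[S(t-kh)-S(t-kh-h)],\qquad 0\le t\le2.$$

The triangle inequality in $L^2$ shows that the inner integral in (3.2.2) is at least $K_h^{-2}\int_0^2S^2$. Therefore

$$w^T\Gamma w\ \ge\ c\Big[S(1)^2+\int_0^1S^2\Big],\qquad c=\int K_h^{-2}\,\mu(dh). \tag{3.2.3}$$

Here $c>0$ because $\mu\neq0$, and $c<\infty$ because $K_h^{-2}\le h/2$.

Combining (3.2.3) with (2.1.4) gives $(w^T\mathbf g)^2\le C\,w^T\Gamma w$, now with $C=c^{-1}[g(1)^2+\int_0^1(g')^2]$. The bound (2.2.1) follows as before, so $M_n$ does not tend to zero. ∎

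### 3.3 Summary

For fixed $m$, the equally spaced design, and $g\in H^1$ not identically zero, the findings are these.

(1) Under Ornstein-Uhlenbeck correlation, the optimal linear estimator is consistent in mean averaged squared error exactly when $\rho=0$. The proof of necessity uses one cell of a Poisson partition, the fundamental theorem of calculus, and the Cauchy-Schwarz inequality.

(2) For $0<\rho<1$ the proof gives an explicit lower bound at every sample size. It does not give the exact limiting error, which requires the separate calculation of Section 3.1.

(3) The same criterion, that consistency holds exactly when the errors are uncorrelated, applies to every even correlation function that is convex on $[0,\infty)$ and vanishes at infinity.
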